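# Relating Virtual and Damped Oscillatory Modes of Stationary Langevin Systems via Convex Order, with an Application to Band-Resolved Dissipation

Claude

*Autonomous unpublished manuscript*

## Abstract

The steady-state entropy production rate of a Langevin system splits into contributions from oscillatory modes, each equal to a squared frequency times an intensity. However, these modes belong to a virtual, undamped dynamics, and it is not clear what they imply about the damped oscillations of the actual system. Here, we derive this relation for stationary overdamped systems with constant nondegenerate noise, under mild regularity assumptions. We prove that the intensities of the virtual modes dominate, against every nonnegative convex function of frequency, the lifetimes of the modes that dynamic mode decomposition at infinitesimal lag extracts from any linear readout. For linear systems, this inequality and one rigidity condition are necessary and sufficient for a given virtual spectrum and a given list of non-real drift eigenvalues to occur together, when the dimension and the real eigenvalues are left free. As an application, we obtain optimal band-resolved trade-offs between dissipation and coherence. The virtual modes above a cutoff frequency must carry the full minimal cost of all damped oscillations above twice that cutoff, and the factor two cannot be lowered. In contrast, the normalized mode decomposition does not constrain the normalized Harada–Sasa spectrum of dissipation: linear systems of unrestricted dimension approximate any prescribed pair of shapes.

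## I. Introduction

Sustaining an oscillation in an overdamped system requires dissipation, and it is natural to ask how the entropy production rate $\sigma$ [1] is distributed over frequencies. Sekizawa, Ito and Oizumi gave an answer for linear Langevin systems [2]. They introduced a virtual deterministic dynamics driven by the housekeeping local mean velocity. Its modes have angular frequencies $\omega_k$ and intensities $J_k$, and in a steady state $\sigma=\sum_k\omega_k^2J_k$. They used this formula to assign the dissipation of cortical recordings to the delta, theta and alpha bands, and later extended it to nonlinear forces [3].

However, the system does not oscillate at the frequencies $\omega_k$. The correlation functions of a linear system are governed by the drift eigenvalues $-\gamma_j+\mathrm i\Omega_j$, which dynamic mode decomposition (DMD) [4] estimates from data. The Harada–Sasa equality [5] resolves the dissipation along yet another frequency axis. Reference [2] describes its modes as similar to those of DMD and as complementary to the Fourier approach. In this paper, we ask what a virtual spectrum $\{(\omega_k,J_k)\}$ actually implies about the other two.

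Earlier thermodynamic bounds on damped modes concern the total dissipation. A trade-off between dissipation and coherence was conjectured in Ref. [6], established for limit cycles at weak noise [7], and disproved for general jump processes [8]. General versions involve eigenvector-dependent factors [9,10]. The closest result is due to Nagayama, Kolchinsky and Ito [11], who proved for linear systems that

$$
\sigma=\sum_j\frac{\Omega_j^2}{\gamma_j}+\sigma^{\rm nn},\qquad \sigma^{\rm nn}\ge0, \tag{1}
$$

where $\sigma^{\rm nn}$ measures the nonnormality of the drift. They remarked that this sum may be related to the decomposition of Ref. [2], and showed that the two coincide when the whitened drift is normal. Equation (1) does not say which virtual frequencies carry the cost.

We show that the general relation is a convex order. In steady states with constant noise, $\sum_j\varphi(\Omega_j)/\gamma_j\le\sum_kJ_k\varphi(\omega_k)$ for every nonnegative convex $\varphi$ (Sec. III). The inequality in Eq. (1) is the case $\varphi(\omega)=\omega^2$. The result extends to nonlinear forces and partial observation, with the DMD eigenvalues at infinitesimal lag in place of the drift eigenvalues.

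We then show that, for linear systems of unrestricted dimension, one rigidity condition is the only further constraint between the virtual spectrum and the non-real eigenvalues (Sec. IV). This gives the least dissipation that prescribed oscillations force into any set of virtual frequencies (Sec. V). Finally, we show that in the same class no constraint links the normalized virtual and Harada–Sasa spectra (Sec. VI).

Two known tools enter the derivations: the majorization of eigenvalue arguments by matrix phases [12–14], and the martingale characterization of convex order [15,16]. The appendices prove the forms that we use.

## II. Background

### A. Steady-state Langevin systems and the virtual dynamics

We consider the overdamped Langevin equation in $\mathbb R^d$,

$$
d\boldsymbol x_t=D\boldsymbol f(\boldsymbol x_t)\,dt+\sqrt2\,G\,d\boldsymbol B_t, \tag{2}
$$

where $D=GG^\top$ is constant and positive definite and $\boldsymbol f$ is smooth. The system is in a steady state with a smooth positive density $p$ of mean zero and covariance $\Sigma$. Brackets denote steady-state averages. The local mean velocity and the entropy production rate are

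$$
\boldsymbol\nu=D(\boldsymbol f-\nabla\ln p),\qquad \sigma=\langle\boldsymbol\nu^\top D^{-1}\boldsymbol\nu\rangle .
$$

In a steady state, both coincide with their housekeeping parts.

We assume that $\boldsymbol x$, $\boldsymbol f$ and $\nabla\ln p$ are square integrable under $p$, and that the virtual dynamics $d\boldsymbol\xi_s/ds=\boldsymbol\nu(\boldsymbol\xi_s)$ exists for all times. By a *linear system* we mean $\boldsymbol f=A\boldsymbol x$ with $DA$ stable. Such a system satisfies all of these assumptions.

### B. The virtual spectrum

The virtual dynamics preserves $p$, so $\boldsymbol\xi_s$ is a stationary process when $\boldsymbol\xi_0\sim p$. Its spectral representation [17] reads

$$
\langle\boldsymbol\xi_s\boldsymbol\xi_0^\top\rangle=\int e^{\mathrm i\omega s}\,C(d\omega),
$$

where $C$ is a measure with values in the positive semidefinite Hermitian matrices. The process has the mean-square derivative $\boldsymbol\nu(\boldsymbol\xi_s)$. Therefore

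$$
\int C(d\omega)=\Sigma,\qquad \int \mathrm i\omega\,C(d\omega)=Q:=\langle\boldsymbol\nu\boldsymbol x^\top\rangle,\qquad \int\omega^2C(d\omega)=\langle\boldsymbol\nu\boldsymbol\nu^\top\rangle . \tag{3}
$$

We call $J(d\omega)=\operatorname{tr}[D^{-1}C(d\omega)]$ the *virtual spectrum*. It is symmetric under $\omega\to-\omega$, and $\sigma=\int\omega^2\,dJ$.

This is the decomposition of Refs. [2,3], written as a measure. For a linear system, let $\sum_k\mathrm i\omega_k\mathsf F_k$ be the spectral decomposition of the virtual drift $Q\Sigma^{-1}$, where $k$ labels distinct eigenvalues. Then

$$
J=\sum_kJ_k\delta_{\omega_k},\qquad J_k=\operatorname{tr}[D^{-1}\mathsf F_k\Sigma\mathsf F_k^*],
$$

and $\omega_k=2\pi\chi_k$ in the notation of Ref. [2]. Degenerate modes are allowed, and their intensities are added.

### C. Damped modes from dynamic mode decomposition

A *readout* is a vector $R\boldsymbol x$, where $R$ is a real $m\times d$ matrix of rank $m$. An example is a set of electrodes. DMD at infinitesimal lag is the least-squares regression of the drift $RD\boldsymbol f$ on $R\boldsymbol x$. Partial integration gives $\langle\nabla\ln p\;\boldsymbol x^\top\rangle=-I$, so the regression matrix is

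$$
L_R=R(Q-D)R^\top\,(R\Sigma R^\top)^{-1}. \tag{4}
$$

We write its eigenvalues, with algebraic multiplicity, as $-\gamma_j+\mathrm i\Omega_j$, and call them the *damped modes*. They do not change when $R$ is multiplied on the left by an invertible matrix. For a fully observed linear system, they are the eigenvalues of $DA$.

### D. Whitened form of linear systems

For a linear system, set

$$
S=\Sigma^{-1/2}D\Sigma^{-1/2},\qquad K=\Sigma^{-1/2}Q\Sigma^{-1/2}=\mathrm iH .
$$

Here $K$ is real antisymmetric and $H$ is Hermitian. In the coordinates $\Sigma^{-1/2}\boldsymbol x$, the diffusion matrix is $S$, the virtual drift is $K$, and the actual drift is $K-S$. Hence the numbers $\gamma_j+\mathrm i\Omega_j$ are the eigenvalues of $S+\mathrm iH$, and

$$
\int\varphi\,dJ=\operatorname{tr}[S^{-1}\varphi(H)]. \tag{5}
$$

Conversely, any real positive definite $S$ and real antisymmetric $K$ define a linear system with identity covariance. A linear change of coordinates makes $D=I$ without changing either spectrum. Direct sums add the virtual spectra and join the lists of eigenvalues.

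Let $E=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The *planar rotator* $S=\gamma I$, $K=\Omega E$ has eigenvalues $-\gamma\pm\mathrm i\Omega$ and virtual spectrum $(\delta_\Omega+\delta_{-\Omega})/\gamma$.

## III. Convex order between the damped and virtual modes

### A. Main result

**Result 1.** *Under the assumptions of Sec. II A, the damped modes of every readout have $\gamma_j>0$, and*

$$
\sum_{j=1}^m\frac{\varphi(\Omega_j)}{\gamma_j}\le\int\varphi(\omega)\,J(d\omega) \tag{6}
$$

*for every convex function $\varphi:\mathbb R\to[0,\infty)$.*

The right-hand side refers to the whole system, even when only part of it is observed.

### B. Derivation of the main result

We use the following fact, which is proved in Appendix A.

**Phase inequality** [12–14]. *Let $P$ be positive definite, and let $Y$ be Hermitian with eigenvalues $y_l$. The eigenvalues $\zeta_j$ of $P^{-1}(I+\mathrm iY)$ have positive real parts, and*

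$$
\sum_jg(\arg\zeta_j)\le\sum_lg(\arctan y_l) \tag{7}
$$

*for every convex function $g$ on $(-\pi/2,\pi/2)$.*

The idea is to apply this inequality in every rotating frame. Normalize the readout so that $RDR^\top=I$, and define

$$
P=R\Sigma R^\top,\qquad X=\int\omega\,RC(d\omega)R^\top .
$$

Equations (3) and (4) give $L_R=(\mathrm iX-I)P^{-1}$, and thus $-L_R^*=P^{-1}(I+\mathrm iX)$. For any real $c$, it follows that the numbers $\gamma_j+\mathrm i(\Omega_j-c)$ are the eigenvalues of $P^{-1}(I+\mathrm iY)$ with $Y=X-cP$. In particular, $\gamma_j>0$.

Write $u_+=\max(u,0)$. The function $g(\phi)=(\tan\phi)_+$ is convex on $(-\pi/2,\pi/2)$, so Eq. (7) gives

$$
\sum_j\frac{(\Omega_j-c)_+}{\gamma_j}\le\operatorname{tr}Y_+ .
$$

Let $\Pi$ be the orthogonal projection onto the positive spectral subspace of $Y$. Then

$$
\operatorname{tr}Y_+=\int(\omega-c)\operatorname{tr}[\Pi RC(d\omega)R^\top]\le\int(\omega-c)_+\operatorname{tr}[R^\top R\,C(d\omega)] .
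$$

The matrix $RG$ has orthonormal rows, which implies $R^\top R\preceq D^{-1}$. We conclude that

$$
\Delta(c):=\int(\omega-c)_+\,J(d\omega)-\sum_j\frac{(\Omega_j-c)_+}{\gamma_j}\ge0\qquad(c\in\mathbb R). \tag{8}
$$

It remains to pass from Eq. (8) to Eq. (6). Both spectra are symmetric, so Eq. (6) also holds for $\varphi(\omega)=(c-\omega)_+$. Dividing Eq. (8) by $|c|$ and letting $c\to-\infty$ gives Eq. (6) for $\varphi=1$.

For a general $\varphi$, choose a supporting line $\ell_j$ at each $\Omega_j$, and replace $\varphi$ by $\max(0,\ell_1,\dots,\ell_m)$. This leaves the left-hand side of Eq. (6) unchanged and does not increase the right-hand side. The new function is nonnegative, convex and piecewise linear. Expanded around a minimum point, it is a nonnegative combination of $1$ and of functions $(\omega-c)_+$ and $(c-\omega)_+$. This proves Result 1. ∎

We remark that the quadratic case is special. By the Cauchy–Schwarz inequality, $\operatorname{tr}[S^{-1}H^2]\ge\sum_jH_{jj}^2/S_{jj}$ in every orthonormal basis, and a Schur basis of $S+\mathrm iH$ then gives the bound in Eq. (1). The analogous basis-independent statement is false for $\varphi(\omega)=|\omega|$. For $H=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $S=I+H$, it would read $2/3\ge1$.

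### C. Interpretation

Consider a fully observed linear system. By Appendix B, Eq. (6) is equivalent to the existence of probability vectors $(\pi_{jk})_k$ and numbers $r_k\ge0$ such that

$$
\Omega_j=\sum_k\pi_{jk}\,\omega_k,\qquad J_k=\sum_j\frac{\pi_{jk}}{\gamma_j}+r_k . \tag{9}
$$

Each damped mode thus claims an amount of virtual intensity equal to its lifetime $1/\gamma_j$. It may spread this claim over several virtual frequencies, provided that their mean is its own frequency. No intensity is claimed twice.

This resolves the nonnormal term of Eq. (1):

$$
\sigma^{\rm nn}=\sum_j\frac1{\gamma_j}\sum_k\pi_{jk}(\omega_k-\Omega_j)^2+\sum_kr_k\omega_k^2=4\int_0^\infty\Delta(c)\,dc . \tag{10}
$$

The first equality follows from Eq. (9). The second follows from symmetry and $\omega^2=2\int_0^\infty(|\omega|-c)_+dc$. Hence $\sigma^{\rm nn}$ has the nonnegative frequency density $4\Delta(c)$. It also limits the mismatch between the two sets of frequencies:

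$$
\sum_j\frac{\min_k(\omega_k-\Omega_j)^2}{\gamma_j}\le\sigma^{\rm nn}.
$$

The choice $\varphi(\omega)=|\omega|$ gives a dimensionless trade-off. Let $\mathcal N_j=|\Omega_j|/(2\pi\gamma_j)$ be the number of coherent cycles of a damped mode. Then

$$
\sum_{k:\,\omega_k\ne0}\frac{2\pi}{|\omega_k|}\,\omega_k^2J_k\ge4\pi^2\sum_j\mathcal N_j .
$$

The left-hand side adds up the entropy that each virtual mode produces during its own period.

## IV. Compatible pairs of spectra in linear systems

### A. Main result

We now prescribe both spectra. Let $J=\sum_kJ_k\delta_{\omega_k}$ be a nonzero symmetric measure with finitely many atoms $J_k>0$. Let $\mathcal K$ be a finite list of non-real numbers $-\gamma_j+\mathrm i\Omega_j$ with $\gamma_j>0$. The list is closed under conjugation, counting multiplicity, and may be empty. Define $\Delta$ by Eq. (8), with the sum taken over $\mathcal K$.

**Result 2.** *There is a linear system, of some finite dimension, whose virtual spectrum is $J$ and whose non-real drift eigenvalues are exactly $\mathcal K$, if and only if*

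*(a) $\Delta(c)\ge0$ for all $c\in\mathbb R$, and*

*(b) whenever $\Delta(c_0)=0$, we have $\Delta(c)=0$ for all $c\ge c_0$.*

Condition (b) expresses rigidity: if the bound is saturated at one frequency, the two spectra coincide above it. Since $\Delta$ is piecewise linear, both conditions can be checked in finitely many steps.

### B. Derivation of necessity

We first include the real eigenvalues in the sum. Let $S\succ0$ and $H$ be arbitrary complex Hermitian matrices, and let $\gamma_j+\mathrm i\Omega_j$ be the eigenvalues of $S+\mathrm iH$. Put $P=S^{-1}$ and $Y=S^{-1/2}(H-c)S^{-1/2}$. Then $P^{-1}(I+\mathrm iY)$ is similar to $S+\mathrm i(H-c)$, and $Y\preceq S^{-1/2}(H-c)_+S^{-1/2}$. Equation (7) with $g(\phi)=(\tan\phi)_+$ gives

$$
\sum_j\frac{(\Omega_j-c)_+}{\gamma_j}\le\operatorname{tr}Y_+\le\operatorname{tr}[S^{-1}(H-c)_+]. \tag{11}
$$

We claim that if the outer terms are equal at $c_0$, they are equal at every $c\ge c_0$. We use induction on the dimension, the case of dimension zero being trivial.

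Take $c=c_0$, and let $y$ be the largest eigenvalue of $Y$, so that $yS-(H-c_0)\succeq0$. A unit eigenvector $\boldsymbol v$ of $S+\mathrm iH$ with eigenvalue $\gamma+\mathrm i\Omega$ satisfies $\gamma=\boldsymbol v^*S\boldsymbol v$ and $\Omega=\boldsymbol v^*H\boldsymbol v$. Hence $(\Omega_j-c_0)/\gamma_j\le y$ for all $j$.

If $y\le0$, then $H\preceq c_0I$, and both outer terms of Eq. (11) vanish for $c\ge c_0$.

If $y>0$, some eigenvalue must have $(\Omega-c_0)/\gamma=y$. Otherwise, choose $\phi_0\in(0,\arctan y)$ larger than every $\arg\zeta_j$, and replace $g$ to the right of $\phi_0$ by its tangent line at $\phi_0$. The new function is convex. The left-hand side of Eq. (7) is unchanged, while the right-hand side strictly decreases. The two sides were equal before the replacement, so this contradicts Eq. (7).

For the corresponding eigenvector, $\boldsymbol v^*[yS-(H-c_0)]\boldsymbol v=0$. Positive semidefiniteness gives $(H-c_0)\boldsymbol v=yS\boldsymbol v$, and the eigenvalue equation becomes

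$$
(1+\mathrm iy)S\boldsymbol v=(1+\mathrm iy)\gamma\boldsymbol v .
$$

Thus $S\boldsymbol v=\gamma\boldsymbol v$ and $H\boldsymbol v=\Omega\boldsymbol v$. Both matrices split along $\boldsymbol v$ and its orthogonal complement. The direction $\boldsymbol v$ contributes $(\Omega-c)_+/\gamma$ to both outer terms of Eq. (11), for every $c$. The induction hypothesis on the complement proves the claim.

Finally, by Eq. (5), $\Delta(c)$ is the gap in Eq. (11) plus the term $(-c)_+\sum_{j:\,\Omega_j=0}\gamma_j^{-1}$. Each of these two terms is nonnegative and remains zero once it vanishes. This proves (a) and (b).

### C. Derivation of sufficiency

Let $\mathcal T=\sum_j\gamma_j^{-1}\delta_{\Omega_j}$, so that $\Delta''=J-\mathcal T$ in the sense of distributions. If $\Delta\equiv0$, then $J=\mathcal T$, and a direct sum of planar rotators is the required system. We therefore assume $\Delta\not\equiv0$.

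*Removing the saturated part.* By (b), the zero set of $\Delta$ is a half-line $[c_*,\infty)$. Symmetry of the measures gives

$$
\Delta(-c)=\Delta(c)+cM,\qquad M=J(\mathbb R)-\mathcal T(\mathbb R).
$$

Taking $c$ large shows that $M>0$. Then $\Delta(-c)>0$ for all $c>0$, so $c_*\ge0$.

The measures $J$ and $\mathcal T$ agree on $|\omega|>c_*$. We realize this common part by planar rotators and remove it from $J$ and $\mathcal K$. This changes neither $\Delta$ nor $M$, and both measures are now supported in $[-c_*,c_*]$.

Put $U(c)=\int(\omega-c)_+dJ$. The ratio $\Delta/U$ is positive and continuous on $(-\infty,c_*)$. It is constant just below $c_*$, where both functions are linear and vanish at $c_*$. It tends to $M/J(\mathbb R)>0$ as $c\to-\infty$. Hence $\Delta\ge\epsilon U$ on $\mathbb R$ for some $\epsilon\in(0,1)$.

Thus Eq. (8) holds with $(1-\epsilon)J$ in place of $J$. By the last step of Sec. III B, so does Eq. (6). Appendix B then provides probability measures $\pi_j$ on the atoms of $J$, with means $\Omega_j$, such that

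$$
\sum_j\pi_j/\gamma_j\le(1-\epsilon)J. \tag{12}
$$

Averaging this solution with its mirror image, we may assume that conjugate eigenvalues have mirror-image measures.

*One block for each conjugate pair.* Fix a pair $-\gamma\pm\mathrm i\Omega$. Let $\pi$ be its measure with mean $\Omega$, with weights $\pi_k$ on the atoms $\omega_1,\dots,\omega_n$ of $J$. On $\mathbb R^{2n}$, define

$$
K=\bigoplus_k\omega_kE,\qquad \boldsymbol u_1=\bigoplus_k\sqrt{\pi_k}\begin{pmatrix}1\\0\end{pmatrix},\qquad \boldsymbol u_2=\bigoplus_k\sqrt{\pi_k}\begin{pmatrix}0\\1\end{pmatrix}.
$$

The two vectors are orthonormal, and $\boldsymbol u_2^\top K\boldsymbol u_1=\Omega$. In an orthonormal basis that starts with them, $K$ has the block form below, and we choose $S$ accordingly:

$$
K=\begin{pmatrix}\Omega E&-V^\top\\V&K'\end{pmatrix},\qquad S=\begin{pmatrix}\gamma I&-V^\top\\-V&\Lambda N\end{pmatrix},\qquad N=\operatorname{diag}(1,\dots,2n-2).
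$$

For large $\Lambda$, the matrix $S$ is positive definite. The drift is block triangular:

$$
K-S=\begin{pmatrix}\Omega E-\gamma I&0\\2V&K'-\Lambda N\end{pmatrix}.
$$

Its upper block has exactly the eigenvalues $-\gamma\pm\mathrm i\Omega$. Its lower block has only real eigenvalues for large $\Lambda$, because the real matrix $K'/\Lambda-N$ tends to a matrix with simple real eigenvalues.

As $\Lambda\to\infty$, we have $S^{-1}\to(\boldsymbol u_1\boldsymbol u_1^\top+\boldsymbol u_2\boldsymbol u_2^\top)/\gamma$. Therefore

$$
\operatorname{tr}[S^{-1}e^{sK}]\to\frac2\gamma\sum_k\pi_k\cos\omega_ks .
$$

By Eq. (5), the virtual spectrum of the block, which is supported on the atoms of $J$, converges to $\pi/\gamma$ plus its mirror image. By Eq. (12), the sum of the virtual spectra of all blocks is at most $J$ when $\Lambda$ is large.

*Supplying the remaining intensity.* What is left of $J$ is a symmetric nonnegative measure. An atom of weight $r$ at zero is supplied by the one-dimensional system $S=1/r$, $K=0$. Atoms of weight $r$ at $\pm\omega$, with $\omega>0$, are supplied by

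$$
K=\omega E,\qquad S=\operatorname{diag}(s_1,s_2),\qquad s_1^{-1}+s_2^{-1}=2r .
$$

We take $s_2$ so large that $s_2-s_1>2\omega$, which makes both drift eigenvalues real. The direct sum of all these systems has the required spectra. ∎

## V. Application to band-resolved dissipation

Let $w:\mathbb R\to[0,\infty)$ be an even Borel function, and let $\operatorname{conv}w$ be its largest convex minorant. The choice $w(\omega)=\omega^2$ on a set of frequencies, and zero elsewhere, makes $\int w\,dJ$ the dissipation assigned to that set.

**Result 3.** *Under the assumptions of Result 1, the damped modes of every readout satisfy*

$$
\int w\,dJ\ge\sum_j\frac{(\operatorname{conv}w)(\Omega_j)}{\gamma_j}. \tag{13}
$$

*For any nonempty list $\mathcal K$ as in Sec. IV, the right-hand side, summed over $\mathcal K$, is the infimum of $\int w\,dJ$ over linear systems whose non-real eigenvalues are $\mathcal K$.*

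The inequality is Result 1 for $\varphi=\operatorname{conv}w$. For the second statement, recall that $(\operatorname{conv}w)(\Omega)$ is the infimum of $\int w\,d\pi$ over finitely supported probability measures $\pi$ with mean $\Omega$. Choose nearly optimal measures $\pi_j$, with mirror images for conjugate eigenvalues, and set $J=(1+\epsilon)\sum_j\pi_j/\gamma_j$. With $U(c)=\int(\omega-c)_+dJ$, Jensen's inequality gives

$$
\frac{\epsilon}{1+\epsilon}\,U\le\Delta\le U .
$$

Since $U$ is nonnegative and nonincreasing, conditions (a) and (b) hold, and Result 2 realizes $J$. Letting $\epsilon\to0$ completes the derivation. ∎

The main case is the dissipation above a cutoff $c>0$,

$$
\sigma_{>c}=\int_{|\omega|>c}\omega^2\,dJ .
$$

For $w(\omega)=\omega^2\,1_{|\omega|>c}$, the convex minorant is

$$
\psi_c(\omega)=\begin{cases}0,&|\omega|\le c,\\ 4c\,(|\omega|-c),&c\le|\omega|\le2c,\\ \omega^2,&|\omega|\ge2c.\end{cases}
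$$

Indeed, $\psi_c$ is convex, and it lies below $w$ because $\omega^2-4c(|\omega|-c)=(|\omega|-2c)^2$. It is affine on each of the two intervals where it differs from $w$, and equals $w$ at their endpoints. Equation (13) becomes

$$
\sigma_{>c}\ge\sum_j\frac{\psi_c(\Omega_j)}{\gamma_j}\ge\sum_{j:\,|\Omega_j|\ge2c}\frac{\Omega_j^2}{\gamma_j}. \tag{14}
$$

We call Eq. (14) the *octave bound*. The virtual modes above a cutoff must carry the full cost $\Omega_j^2/\gamma_j$ of every damped mode that lies at least one octave higher. The factor two cannot be lowered, because the first inequality is optimal and $\psi_c(\Omega)<\Omega^2$ for $0<|\Omega|<2c$. The bound in Eq. (1) is recovered as $c\to0$.

For a bounded band, in contrast, $\operatorname{conv}w=0$. The eigenvalues alone therefore force no positive amount of dissipation into any bounded band, even one that contains their frequencies.

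## VI. Comparison with the Fourier spectrum of dissipation

### A. Main result

The Harada–Sasa equality [5] has the form $\sigma=\int\mathcal E(\omega)\,d\omega/2\pi$, where $\mathcal E$ is the violation of the fluctuation-response relation. For a linear system, with $Z=(\mathrm i\omega-DA)^{-1}$,

$$
\mathcal E(\omega)=2\omega^2\operatorname{tr}[D^{-1}ZDZ^*]-2\operatorname{Re}\operatorname{tr}[\mathrm i\omega Z]. \tag{15}
$$

The first term is the velocity power spectrum, and the second is the velocity response. The expression is invariant under linear changes of coordinates.

For $D=I$, Eq. (15) equals $\frac12(\|(\mathrm i\omega+A)(\mathrm i\omega-A)^{-1}\|_{\rm HS}^2-d)$. Schur's inequality between eigenvalues and the Hilbert–Schmidt norm gives

$$
\mathcal E(\omega)\ge\sum_j\frac{2\omega\Omega_j}{\gamma_j^2+(\omega-\Omega_j)^2}\ge0,
$$

where the last step combines conjugate eigenvalues. The damped modes thus bound both $\mathcal E$ and $J$ from below, and one might expect these two spectra to resemble each other.

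For $\sigma>0$, let $\rho_{\rm F}$ and $\rho_{\rm V}$ be the distributions of $|\omega|$ under the probability measures $\mathcal E\,d\omega/(2\pi\sigma)$ and $\omega^2dJ/\sigma$, respectively.

**Result 4.** *For any two probability measures on $[0,\infty)$, there is a sequence of linear systems with $D=I$ along which $\rho_{\rm F}$ converges weakly to the first and $\rho_{\rm V}$ converges weakly to the second. No bound is imposed on the dimension or on $\sigma$ along the sequence.*

### B. Derivation of the main result

We work in whitened coordinates, with $L=K-S$. There, $2ZSZ^*=Z+Z^*$. Substitute this into Eq. (15), and use $\mathrm i\omega+S=Z^{-1}+K$, $\mathrm i\omega Z=I+ZL$ and $\operatorname{tr}[S^{-1}K]=0$. This gives $\mathcal E(\omega)=2\operatorname{Re}\Phi_{\rm F}(\mathrm i\omega)$, where

$$
\Phi_{\rm F}(z)=\operatorname{tr}[S^{-1}K^\top(z-L)^{-1}K]+\operatorname{tr}[K(z-L)^{-1}].
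$$

This function is the Laplace transform of a real, exponentially decaying function $e(t)$ with $e(0)=\operatorname{tr}[S^{-1}K^\top K]=\sigma$. Hence $\mathcal E$ is the Fourier transform of $e(|t|)$. Together with Eq. (5), this gives, for $z>0$,

$$
\int\frac{z\,\rho_{\rm F}(d\omega)}{z^2+\omega^2}=\frac{\Phi_{\rm F}(z)}\sigma,\qquad \int\frac{z\,\rho_{\rm V}(d\omega)}{z^2+\omega^2}=\frac{\Phi_{\rm V}(z)}\sigma, \tag{16}
$$

where $\Phi_{\rm V}(z)=\operatorname{tr}[S^{-1}K^\top(z-K)^{-1}K]$. Up to the factor $z$, these are Stieltjes transforms in the variable $\omega^2$. Their pointwise convergence to the transform of a probability measure implies weak convergence.

Consider a chain of four sites with $K_{l+1,l}=-K_{l,l+1}=\eta_l$ and $\eta_1>0$, all other entries of $K$ being zero. Take

$$
S=\operatorname{diag}\!\left(\epsilon^2\eta_1^2/\theta,\ \epsilon,\ \Lambda_3+\epsilon,\ \Lambda_4+\epsilon\right),\qquad\theta>0,\quad\Lambda_3,\Lambda_4\ge0 .
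$$

As $\epsilon\to0$, we have $\epsilon^2S^{-1}\to(\theta/\eta_1^2)\boldsymbol e_1\boldsymbol e_1^\top$. Moreover, $K\boldsymbol e_1=\eta_1\boldsymbol e_2$. Consequently,

$$
\epsilon^2\sigma\to\theta,\qquad\epsilon^2\Phi_{\rm F}\to\theta\,h(z;\Lambda_3,\Lambda_4),\qquad\epsilon^2\Phi_{\rm V}\to\theta\,h(z;0,0),
$$

where $h$ is the $(2,2)$ entry of the limiting resolvent:

$$
h(z;\Lambda_3,\Lambda_4)=\left[z+\frac{\eta_1^2}{z}+\frac{\eta_2^2}{z+\Lambda_3+\eta_3^2/(z+\Lambda_4)}\right]^{-1}.
$$

Let $\omega_{\rm F},\omega_{\rm V}>0$ be target frequencies. We choose the parameters as follows.

- If $\omega_{\rm F}\ge\omega_{\rm V}$, take $\eta_1=\omega_{\rm V}$, $\eta_2^2=\omega_{\rm F}^2-\omega_{\rm V}^2$, $\eta_3=n$, $\Lambda_3=0$ and $\Lambda_4=n^3$.
- If $\omega_{\rm F}<\omega_{\rm V}$, take $\eta_1=\omega_{\rm F}$, $\eta_2^2=\omega_{\rm V}^2-\omega_{\rm F}^2$, $\eta_3=0$, $\Lambda_3=n$ and $\Lambda_4=0$.

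In both cases, as $n\to\infty$,

$$
h(z;\Lambda_3,\Lambda_4)\to\frac z{z^2+\omega_{\rm F}^2},\qquad h(z;0,0)\to\frac z{z^2+\omega_{\rm V}^2}.
$$

The mechanism is that damping cuts the actual chain at one link, while the virtual chain, which does not feel the damping, is cut at another.

Any two finitely supported probability measures on $(0,\infty)$ can be written with common weights, as $\sum_i\theta_i\delta_{\omega_{{\rm F},i}}$ and $\sum_i\theta_i\delta_{\omega_{{\rm V},i}}$. Take the direct sum of the corresponding chains, and let first $\epsilon\to0$ and then $n\to\infty$. By Eq. (16), this approximates the pair. Such pairs are weakly dense, so a diagonal sequence proves Result 4. ∎

## VII. Examples

### A. Example 1: Two spring-linked particles

We revisit the second example of Ref. [2]. Two planar particles are tied to the origin with stiffness $k_{\rm s}$ and to each other with stiffness $k_{\rm s}'$. They feel rotational forces of distinct strengths $a,b>0$. Put $\alpha=(a+b)/2$ and $\beta=(a-b)/2$, and rescale the coordinates so that $D=I$.

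In center-of-mass and relative coordinates, with the latter turned by a right angle, the drift is

$$
\alpha\,I\otimes E-M_0\otimes I,\qquad M_0=\begin{pmatrix}k_{\rm s}&-\beta\\\beta&k_{\rm s}+2k_{\rm s}'\end{pmatrix}.
$$

For $k'_{\rm s}\ge|\beta|$, the particles lock. All damped modes have frequency $\pm\alpha$, with decay rates $\gamma_\pm=k_{\rm s}+k'_{\rm s}\pm\sqrt{k_{\rm s}'^2-\beta^2}$.

The covariance is $\Sigma_0\otimes I$, where $M_0\Sigma_0=I+qE$ and $q=\beta/(k_{\rm s}+k'_{\rm s})$. It follows that the four virtual frequencies and their common intensity are

$$
\omega_k=\pm\alpha\pm\delta,\qquad\delta^2=\frac{q^2\gamma_+\gamma_-}{1+q^2},\qquad J_k=\frac{1+q^2}2\left(\frac1{\gamma_+}+\frac1{\gamma_-}\right).
$$

Thus Eq. (9) holds with each damped mode divided equally between two virtual frequencies, one on each side of it.

As $k'_{\rm s}\to\infty$, we have $\delta\to0$. For a cutoff $c$ between $\alpha-\delta$ and $\alpha$, the virtual modes above $c$ then carry asymptotically only half of $\sum_{|\Omega_j|>c}\Omega_j^2/\gamma_j$. A band-by-band version of Eq. (1) without a margin therefore already fails in this model.

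### B. Example 2: A nonlinear rotator

Let $d=2$, $D=I$ and $\boldsymbol f=-\gamma\boldsymbol x+\varpi(|\boldsymbol x|)E\boldsymbol x$, where $\varpi$ is smooth, bounded and constant near zero. The steady state is Gaussian with covariance $I/\gamma$. The virtual dynamics rotates each circle at the rate $\varpi(|\boldsymbol x|)$.

Let $\pi$ be the distribution of $\varpi(|\boldsymbol x|)$ under the probability density $\gamma|\boldsymbol x|^2p/2$, and let $\Omega$ be its mean. Then $J$ is $\pi/\gamma$ plus its mirror image. Since $Q=(\Omega/\gamma)E$, the DMD eigenvalues are $-\gamma\pm\mathrm i\Omega$. In this model, Result 1 reduces to Jensen's inequality, and the spreading in Eq. (9) is the dependence of frequency on amplitude.

For $c<\Omega<2c$, profiles that switch sharply from $\varpi=c$ to $\varpi=2c$ approach equality in the first inequality of Eq. (14). For a nonconstant profile, $\Delta$ vanishes at large negative arguments but not identically. The rigidity condition (b) is therefore specific to linear systems.

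## VIII. Discussion

We have related the virtual modes of steady-state dissipation to the damped modes through a convex order. For linear systems of unrestricted dimension, we determined exactly which non-real eigenvalues can accompany a given virtual spectrum. In the same class, the shape of the Fourier spectrum of dissipation is not constrained by the shape of the mode decomposition.

### A. Reading band contributions in neural data

Reference [2] reports that the delta band, below 4 Hz, dominates the dissipation under most of the anesthetics studied. The octave bound gives this observation a dynamical consequence. In the fitted linear model, the dissipation assigned to all bands above 4 Hz is an upper bound on $\sum_j\Omega_j^2/\gamma_j$ over the damped modes at 8 Hz or more. A small high-frequency contribution therefore excludes long-lived fast oscillations from that model.

The reverse inference needs more information. Result 2 with an empty list shows that every finite virtual spectrum is produced by some system with only real eigenvalues. By Result 4, a dominant delta contribution also does not show that the fluctuation-response violation lies in the delta band. We have not reanalyzed the recordings.

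### B. Partial observation

The total dissipation of a linear model fitted to a readout is a lower bound on that of the whole system, as in projection methods for inferring entropy production [18]. This monotonicity fails for band contributions.

To see this, observe the first three sites of the chain in Sec. VI B, with $\omega_{\rm F}>\omega_{\rm V}$. The fitted model consists of the leading $3\times3$ blocks of $S$ and $K$, and its virtual frequencies are $0$ and $\pm\omega_{\rm F}$. Asymptotically, it assigns the entire dissipation $\sigma$ to $\pm\omega_{\rm F}$. In the whole system, the fraction above any cutoff $c\in(\omega_{\rm V},\omega_{\rm F})$ tends to zero. The fitted value of $\sigma_{>c}$ can thus exceed the true value by an arbitrarily large factor. Equation (14), evaluated with the DMD eigenvalues of the readout, remains a valid lower bound.

### C. Limitations

Our results concern steady states with constant noise and DMD at infinitesimal lag. For nonlinear forces, the DMD eigenvalues are generally not eigenvalues of the Fokker–Planck operator, and we make no claim about the latter.

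Result 2 leaves the dimension and the real eigenvalues free, and its construction may use degenerate virtual frequencies. At fixed dimension there are further constraints, such as Ky Fan's majorization of the $\Omega_j$ by the $\omega_k$, counted with multiplicity [19]. We have not characterized the compatible pairs in that setting.

## Appendix A: Derivation of the phase inequality

Equation (7) is the known majorization of the eigenvalue arguments of a sectorial matrix by its phases [12,13]; see Lemma 2.3 of Ref. [14]. We include a short proof.

Choose an orthonormal basis in which $T=P^{-1}(I+\mathrm iY)$ is upper triangular, with diagonal entries $\zeta_k$. Let a subscript $k$ denote the leading $k\times k$ block. Since $I+\mathrm iY=PT$ and $T$ is upper triangular, we have $I+\mathrm iY_k=P_kT_k$. Hence

$$
\frac{\det(I+\mathrm iY_k)}{\det(I+\mathrm iY_{k-1})}=\frac{\det P_k}{\det P_{k-1}}\,\zeta_k ,
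$$

where empty determinants equal one. The ratio of determinants on the right is positive.

By Cauchy's interlacing theorem, the arctangents of the eigenvalues of $Y_k$ and $Y_{k-1}$ form a sequence $a_1\ge a_2\ge\dots\ge a_{2k-1}$, with those of $Y_k$ in the odd positions. The left-hand side above has the argument $a_1-a_2+\dots+a_{2k-1}$. This number lies in $[a_{2k-1},a_1]\subset(-\pi/2,\pi/2)$. Therefore $\operatorname{Re}\zeta_k>0$, and $\arg\zeta_k$ equals this alternating sum.

Convexity gives $g(a_1-a_2+a_3)\le g(a_1)-g(a_2)+g(a_3)$. Since $a_1-a_2+a_3\ge a_3$, this step can be iterated, which yields Szegő's alternating inequality [20]:

$$
g(\arg\zeta_k)\le\sum_{l=1}^{2k-1}(-1)^{l-1}g(a_l)=\operatorname{tr}g(\arctan Y_k)-\operatorname{tr}g(\arctan Y_{k-1}).
$$

Summing over $k$ proves Eq. (7).

## Appendix B: Derivation of Eq. (9)

This is the finite version of Strassen's theorem [15] for measures of unequal mass [16]. Suppose that Eq. (6) holds with $J=\sum_{k=1}^nJ_k\delta_{\omega_k}$. Taking $\varphi$ to be the distance from the convex hull of the $\omega_k$ shows that every $\Omega_j$ lies in this hull.

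Consider the set of vectors $\sum_j\pi_j/\gamma_j+\boldsymbol r\in\mathbb R^n$, where $\boldsymbol r\ge0$ and each $\pi_j$ is a probability vector with mean $\Omega_j$. This set is nonempty, closed and convex. If it does not contain $(J_k)_k$, there is a separating vector $(w_k)_k$ such that

$$
\sum_kw_kJ_k<\sum_j\frac{\varphi(\Omega_j)}{\gamma_j},\qquad\varphi(\Omega):=\min\Big\{\sum_kw_k\pi_k:\ \sum_k\pi_k\omega_k=\Omega\Big\},
$$

where the minimum is over probability vectors. All $w_k$ are nonnegative, because $\boldsymbol r$ can be arbitrarily large.

On the convex hull, $\varphi$ is nonnegative, convex and piecewise linear, and $\varphi(\omega_k)\le w_k$. Extend it to $\mathbb R$ as the maximum of zero and its affine pieces. The extension violates Eq. (6), which is a contradiction. This proves Eq. (9). Conversely, Eq. (9) implies Eq. (6) by Jensen's inequality.
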